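# A short proof that the continuous stop location problem is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous stop location problem asks for a cheapest set of stops on a given transportation network such that every demand point has a stop within a prescribed distance. Schöbel, Hamacher, Liebers and Wagner showed that it is NP-hard, even for unit costs and the Euclidean distance. Their proof rests on the hardness of covering points by discs. We give a direct reduction from Set Splitting which uses no geometric hardness result, no planar source problem and no graph drawing. The instance is written down in coordinates, and its analysis comes down to two applications of the pigeonhole principle. The same argument applies if the network is a single polygonal route. We also obtain the finite dominating set theorem of the same authors, for arbitrary gauges and nonnegative costs, by one rounding step.

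## 1 Introduction

A new stop on a bus or railway line attracts the people living near it and delays everybody who is passing through. The *continuous stop location problem* (CSLP) of Schöbel, Hamacher, Liebers and Wagner [SHLW02] models this conflict. Stops may be opened anywhere along the tracks, and all demand points have to be covered with the least total delay. Two theorems form the basis of that paper. The problem is NP-hard, even in the unweighted Euclidean case (Theorem 1 there), and an optimal solution can be found in an explicit finite set of candidates (Theorem 2 there). For related models and further complexity results, see [HLS+01, Sch05, MSW06].

The hardness proof in [SHLW02] starts from Geometric Covering by Discs [Joh82]. It lays tracks along the bisectors and connecting segments of all pairs of points, and then uses smallest enclosing circles to move the discs onto the tracks. This step is short, but the work of encoding a combinatorial problem in the plane remains inside the cited result.

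The classical proofs of that result are of two kinds. In [FPT81, MS84] a 3-SAT formula is represented by closed chains of points, which are routed through the plane and need special configurations at crossings and at clauses. In [MIH81] (see also the account in [Kob16]) one starts from a problem already known to be hard on planar graphs of bounded degree, and computes an orthogonal grid drawing of the graph. The related results on unit disc graphs and grid graphs [CCJ90] follow the second route as well.

The proof given here is simpler in the following respects.

- Its only outside ingredient is the NP-completeness of Set Splitting, a problem with no geometric or planarity condition.
- Nothing is routed or embedded, and there are no separate crossing, bend or parity gadgets. The demand points form a regular array that depends only on the number of elements and the number of sets.
- The verification consists of one count in the columns of the array, one count in its rows, and one formula for the stops.

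Several ingredients have predecessors. Passing on a binary choice along a chain of discs goes back to [FPT81, MS84]. Arrays with a tight budget for each cell, and anchor points that hold discs in place, are common in parameterized lower bounds, see [Mar05, BBC+26]. Testing each set twice, in mirror-symmetric positions, parallels the "logic engine" for not-all-equal satisfiability [BC87, EW96]. Our contribution is the realization of these ideas by a single array of demand points.

Section 2 states the model and proves NP-hardness. Section 3 treats the finite dominating set. There the gain is smaller, since we keep the idea of [SHLW02] and only shorten the argument. Section 4 records two extensions.

## 2 The continuous stop location problem

Let $G=(V,E)$ be a connected graph drawn in the plane with straight, non-crossing edges, and let $T\subseteq\mathbb{R}^2$ be the union of its edges. Nodes and edges carry traffic loads $c_v\ge 0$ and $c_e\ge 0$. We are also given a radius $r>0$ and a finite set $\mathcal P\subseteq\mathbb{R}^2$ of demand points. Each $p\in\mathcal P$ has its own gauge, whose unit ball $B_p$ is compact and convex and has the origin in its interior. Put $B_p^r:=p+rB_p$.

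**Definition 1** *A point $s\in T$ covers $p\in\mathcal P$ if $s\in B_p^r$. For $S\subseteq T$, the set of demand points covered by at least one point of $S$ is denoted by $\mathrm{cover}(S)$.*

**Definition 2** *For $s\in V$ let $g(s):=s$, and for $s\in T\setminus V$ let $g(s)$ be the edge containing $s$. The cost of $S\subseteq T$ is $f(S):=\sum_{s\in S}c_{g(s)}$ if $S$ is finite, and $\infty$ otherwise.*

**(CSLP)** Minimize $f(S)$ over all $S\subseteq T$ with $\mathrm{cover}(S)=\mathcal P$.

The points of $S$ are called *stops*. In the *unweighted* problem all loads equal 1, so that $f(S)=|S|$. In the *Euclidean* problem every $B_p$ is the unit disc.

**Theorem 1** *(CSLP) is NP-hard. This holds even for the unweighted Euclidean problem with $r=2$, axis-parallel edges, and integer coordinates for all nodes and demand points.*

**Proof:** We reduce from the following NP-complete problem, see [Lov73] or [GJ79, Problem SP4].

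**(Set Splitting)** Given sets $C_1,\dots,C_m\subseteq\{1,\dots,n\}$, can $1,\dots,n$ be colored red and blue such that every $C_j$ contains both colors?

Element $i$ is represented by a *row* at height $4i$. The set $C_j$ is represented by two *columns*, at the abscissae $\pm(5j-2)$. Let

$$X:=\{\pm3,\pm8,\dots,\pm(5m-2)\},\qquad C(x):=C_j\ \text{ for } x=\pm(5j-2).$$

The set $\mathcal P$ consists of

- the *anchors* $(x,4i)$ for $x\in X$ and $1\le i\le n$,
- the *column points* $(x,4i+2)$ for $x\in X$ and $0\le i\le n$,
- the *row points* $(5k,4i)$ for integers $|k|<m$ and $1\le i\le n$.

Along each row, anchors and row points alternate, with an anchor at both ends. The set $T$ consists of

- the horizontal segments $[-5m,5m]\times\{4i\pm1\}$ for $1\le i\le n$,
- the segment $\{5m\}\times[3,4n+1]$, which connects them,
- a *rung* $\{x\}\times[4i-1,4i+1]$ for each $x\in X$ and $i\in C(x)$.

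Taking the endpoints of all these segments as nodes gives a connected plane graph (see Figure 1). The instance can be written down in polynomial time, and it satisfies

$$T\text{ contains no column point, and it contains the anchor }(x,4i)\text{ if and only if }i\in C(x).\tag{1}$$

```
4i+2      c         c           c         c   |
4i+1  --------------+-----------+-------------+
                    |           |             |
4i        a     o   a     o     a   o     a   |
                    |           |             |
4i-1  --------------+-----------+-------------+
4i-2      c         c           c         c   |

         -8    -5  -3     0     3   5     8  10
```

Figure 1: Row $i$ for $m=2$, $i\in C_1$ and $i\notin C_2$, with anchors (a), column points (c) and row points (o).

**Claim:** $\mathcal P$ can be covered by at most $2mn$ stops in $T$ if and only if the required coloring exists.

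*From stops to a coloring.* Two points covered by the same stop are at most 4 apart, and if they are exactly 4 apart, the stop is their midpoint. Two anchors are at least 4 apart, with equality only if their midpoint is a column point. By (1), no stop covers two anchors. As there are $2mn$ anchors, each anchor has exactly one stop of its own, and there are no other stops.

The only column or row points within distance 4 of an anchor are those next to it in its own column or row. Its stop can therefore cover no others. Call a stop *centered* if it coincides with its anchor.

(i) *Every column contains a centered stop.* The $n+1$ column points of a column are covered by the stops of its $n$ anchors. One of these stops thus covers both $(x,4i-2)$ and $(x,4i+2)$, where $(x,4i)$ is its anchor. Hence it equals $(x,4i)$.

(ii) *No row contains centered stops at $(x,4i)$ and $(x',4i)$ with $x<0<x'$.* Suppose otherwise, and let $q$ be the number of anchors strictly between the two stops. Then $q+1$ row points lie between them, all at distance at least 3 from both. These row points must be covered by the stops of the $q$ anchors in between. This is impossible, since they are pairwise at least 5 apart.

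Color $i$ red if row $i$ contains a centered stop with positive abscissa, and blue otherwise. By (i) and (1), each of the two columns of $C_j$ contains a centered stop in the row of some element of $C_j$. For the right column this element is red. For the left column it is blue, by (ii).

*From a coloring to stops.* For each $x\in X$ choose an element $i_x\in C(x)$ which is red if $x>0$ and blue if $x<0$. Consider an anchor $(x,4i)$. Let $t$ be the first multiple of 5 to the right of $x$ if $i$ is red, and the first one to the left of $x$ if $i$ is blue. Then $|t-x|\le3$, and $|t-x|=2$ if $i=i_x$. For this anchor, open the stop

$$
s:=\begin{cases}
\left(\frac{x+t}{2},\,4i+1\right) & \text{if } i>i_x,\\[2pt]
(x,\,4i) & \text{if } i=i_x,\\[2pt]
\left(\frac{x+t}{2},\,4i-1\right) & \text{if } i<i_x.
\end{cases}\tag{2}
$$

It lies on a horizontal segment or, if $i=i_x$, on a rung. Since $(3/2)^2+1^2<2^2$, the stop $s$ is within distance 2 of

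- its anchor and the point $(t,4i)$,
- the column point $(x,4i+2)$ if $i\ge i_x$,
- the column point $(x,4i-2)$ if $i\le i_x$.

So the $2mn$ stops cover all anchors and all column points. A row point is covered by the stop of the anchor to its left if its row is red, and by the stop of the anchor to its right if its row is blue. This proves the claim.

QED

## 3 A finite dominating set

We return to arbitrary gauges and nonnegative loads. As $B_p^r$ is compact and convex, the set $I_p^e:=e\cap B_p^r$ is either empty or a closed segment, possibly a single point. For $e\in E$, let $\mathcal S^e_{\rm cand}$ consist of the endpoints of $e$ and the endpoints of all nonempty $I_p^e$. If none of these lies in the interior of $e$, add the midpoint of $e$. Then

$$\mathcal S_{\rm cand}:=\bigcup_{e\in E}\mathcal S^e_{\rm cand}$$

is the finite candidate set of [SHLW02]. For network distances, candidates of this kind appear already in [CM79].

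The proof in [SHLW02] orders the candidates, compares neighboring ones by the intermediate value theorem, and exchanges the stops of an optimal solution one by one. It is enough to round to the nearest interior candidate. This also shows that the optimum is attained.

**Theorem 2** *If (CSLP) is feasible, then it has an optimal solution contained in $\mathcal S_{\rm cand}$.*

**Proof:** Put $\rho(s):=s$ for $s\in V$. For $s$ in the interior of an edge $e$, let $\rho(s)$ be a candidate in the interior of $e$ at the least Euclidean distance from $s$. In both cases $g(\rho(s))=g(s)$.

Moreover, $\rho(s)$ covers every $p$ that $s$ covers. Otherwise $s$ is interior to an edge $e$, and $I_p^e$ contains $s$ but not $\rho(s)$. Then $I_p^e$ has an endpoint in the half-open segment $[s,\rho(s)[$, and this endpoint is an interior candidate closer to $s$. Hence

$$\mathrm{cover}(\rho(S))\supseteq\mathrm{cover}(S)\quad\text{and}\quad f(\rho(S))\le f(S)\qquad\text{for all }S\subseteq T.\tag{3}$$

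So one of the finitely many subsets of $\mathcal S_{\rm cand}$ is feasible, and a cheapest feasible one is optimal.

QED

## 4 Extensions

If $T$ is a single edge, (CSLP) can be solved by linear programming [SHLW02]. One route with bends is already enough to make it hard.

**Corollary 1** *The unweighted Euclidean (CSLP) is NP-hard even if $T$ is a simple polygonal path.*

**Proof:** The claim in the proof of Theorem 1 uses only two facts about $T$: it satisfies (1), and it contains the stops (2). We change the tracks as follows.

Remove the connecting segment, and join consecutive horizontal segments by vertical ones, alternately at their right and left ends. For each $x\in X$ and $i\in C(x)$, remove the rung and the open piece $]x-1,x+1[\,\times\{4i+1\}$. Insert instead the two segments joining $(x,4i)$ to $(x-1,4i+1)$ and to $(x+1,4i+1)$.

The result is a simple path satisfying (1), so it contains the stops (2) with $i=i_x$. It also contains the other stops (2), because their abscissae have distance at least 1 from $X$.

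QED

Finally, [SHLW02] considers two variants in which the demand points have nonnegative weights. One minimizes the cost subject to a lower bound on the covered weight, and the other maximizes the covered weight subject to an upper bound on the cost. By (3), rounding neither lowers the covered weight nor raises the cost. Therefore $\mathcal S_{\rm cand}$ is a finite dominating set for both variants, which is Theorem 4 of that paper.
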